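# Worst-case truncation thresholds in functional partially linear quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Lu, Du and Sun estimate the scalar coefficients of a functional partially linear quantile model by regression on $m$ empirical principal components, where $m$ is a small power of the sample size $n$. We determine how large $m$ can be if their normal limit is to hold for every distribution of the curves, possibly depending on $n$. We assume that the errors are independent of the covariates and have finite Fisher information and positive density at the quantile, that the scalar covariates have a conditional mean linear in the curve, and that the truncation bias is negligible. For errors with a finite mean, the necessary and sufficient condition is $m=o(n)$. For Cauchy errors it is $m=o(n)$ at the median, but $m=o(n/\log n)$ at every other quantile. For symmetric errors with tails of order $x^{-\alpha}$, $\alpha<1$, it is $m=o(n^\alpha)$. Far above the last two thresholds, even root-$n$ consistency can fail. No condition on leverages, score kurtosis or eigenvalue spacings is used.

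**Keywords** Functional linear regression · Quantile regression · Many nuisance parameters · Heavy tails

## 1 Introduction

A familiar attraction of the regression quantiles of Koenker and Bassett (1978) is that their normal limit requires no moment of the error. With a fixed number of regressors, only the error density at the quantile matters. In a semiparametric model the number of regressors grows, and one may ask how long this remains true.

Quantile regression on a curve was studied by Cardot et al. (2005) and Kato (2012), who obtained the minimax rate for the slope function. Lu et al. (2014) added scalar covariates, as Shin (2009) had done for the mean. Their Theorem 1 states that the scalar coefficients have a normal limit when $m\sim n^{1/(a+2b)}$ principal components are kept. Here $a$ and $b$ are unknown regularity exponents with $a+2b>4$. They emphasize errors of infinite variance, and simulate Cauchy errors at the median and at both quartiles.

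For regression quantiles of increasing dimension $m$, Welsh (1989) and He and Shao (2000) obtain normality when $m^3/n\to0$, up to logarithms. He et al. (2023) reach $m^{8/3}/n\to0$ by smoothing the loss. For panels, Galvao et al. (2020) allow nearly $\sqrt n$ fixed effects, and Chiang and Wu (2026) correct the leading bias and note that it vanishes for errors independent of the regressors. Proportional dimension has been treated for Gaussian designs (El Karoui et al. 2013; Thrampoulidis et al. 2018), for regular fixed designs with smooth strongly convex losses (Lei et al. 2018), and for least squares in partially linear models (Cattaneo et al. 2018). The results that cover the check loss all restrict the design. Such restrictions are hard to verify for empirical principal components of high order, which need not resemble their population counterparts.

We remove all restrictions on the nuisance design and find the resulting thresholds. They depend on the tails of the error and, for Cauchy errors, on whether the quantile is the median. We know of no earlier result of this kind. Several of the papers above allow general contrasts or heteroscedastic errors, which we do not.

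Two difficulties arise. First, the fitted nuisance parameter need not have a linear expansion. We work instead with the regression rank scores of Gutenbrunner and Jurečková (1992), and pass from scores to the estimator by contiguity, in the manner of Hodges and Lehmann (1963). Second, a few large errors at high-leverage points can move the whole fit. We control them by comparison with exponential errors, using the fact that the divergence of a quantile fit counts its interpolated points (see Li et al. 2007). The resulting inequality is related to the mean-width bounds for sections of the cube in Barthe et al. (2005). At the median we remove a further logarithm by Hardy's inequality, which serves as a weighted Poincaré inequality of the type studied by Bobkov and Ledoux (2009).

Sections 2 and 3 describe the model and the estimator. Section 4 states the results, and Section 5 gives examples, including the unfavourable curves. The proofs are in the Appendix.

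## 2 Functional partially linear quantile regression model

Let $X$ be a random element of $L^2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $Z\in\mathbb R^p$. We observe $n$ independent copies of $(X,Z,Y)$, where

$$Y=\langle\beta,X\rangle+Z^T\theta+\varepsilon. \tag{1}$$

The error has distribution function $F$ with $F(0)=\tau\in(0,1)$. The quantities $\tau$, $p$ and $F$ are fixed. The law of $(X,Z)$ and the coefficients may depend on $n$, so our positive results hold uniformly. We write $|\cdot|$ for the Euclidean or Frobenius norm and $|\cdot|_1$ for the $\ell_1$ norm.

## 3 Estimation methods

Let $(\hat\lambda_j,\hat\phi_j)$ be the ordered eigenpairs of $n^{-1}\sum_iX_i\otimes X_i$. Put $\psi(u)=\tau-I(u<0)$ and $\rho(u)=u\psi(u)$. For a deterministic level $1\le m=m_n\le n$, the estimator $\hat\theta$ of Lu et al. (2014) is the first component of any minimizer $(\vartheta,c)$ of

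$$\sum_{i=1}^n\rho\Big(Y_i-Z_i^T\vartheta-\sum_{j\le m}c_j\langle X_i,\hat\phi_j\rangle\Big). \tag{2}$$

We study this estimator without modification. If $m$ exceeds the rank of the sample, the extra scores are zero. Our concern is $\theta$ only, and large values of $m$ are not proposed for estimating $\beta$.

## 4 Large sample properties

The letters $c$ and $C$ denote positive constants, free of $n$, whose values may vary. Define

$$\mu_n=E\min(|\varepsilon|,n).$$

We use the following conditions.

- **A1:** $\varepsilon$ is independent of $(X,Z)$. It has an absolutely continuous density $f$ with $f(0)>0$ and $I_f=\int f'^2/f<\infty$.
- **A2:** $EX=0$, $E\|X\|^2\le C$ and $\|\beta\|\le C$.
- **A3:** $Z=\eta+\langle g,X\rangle$, where the $p$ components of $g$ have norm at most $C$. Moreover, $E(\eta\mid X)=0$, $E|\eta|^4\le C$, and $E\eta\eta^T=\Sigma$ is a fixed positive definite matrix.
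- **A4:** Let $\hat\Pi$ project onto the span of $\hat\phi_1,\dots,\hat\phi_m$. Let $R$ and $S$ have rows $\langle\beta-\hat\Pi\beta,X_i\rangle$ and $\langle g-\hat\Pi g,X_i\rangle^T$. Then $|R|^2=o_p(n)$ and $|S|^2(m\mu_n+|R|^2)=o_p(n)$.

A1 is a global condition on $f$, and A3 asks for a conditional mean of zero. In these two respects we assume more than Lu et al. (2014) state. Their Conditions C1–C3 are dropped.

**Remark 1** A4 says that the discarded components are negligible. Let $\lambda_j$ be the eigenvalues of the covariance of $X$. Comparing the empirical and population projections of rank $\lfloor m/2\rfloor$ gives

$$E\hat\lambda_{m+1}\le \frac2m\sum_{j>m/2}\lambda_j.$$

Also $|R|^2+|S|^2\le Cn\hat\lambda_{m+1}$. Hence A4 holds in each of the following cases:

- $g=0$ and $m\to\infty$;
- the law of $X$ is fixed, $E|\varepsilon|<\infty$ and $m\ge c\sqrt n$;
- $\lambda_j\le Cj^{-a}$ for some $a>1$, $\mu_n=O(\log n)$ and $m\ge c\sqrt n$.

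None of these requires smoothness of $\beta$ or $g$.

The limit in question is

$$\sqrt n(\hat\theta-\theta)\ \xrightarrow{d}\ N(0,\varpi\Sigma^{-1}),\qquad \varpi=\frac{\tau(1-\tau)}{f^2(0)}. \tag{3}$$

**Theorem 1** *Assume A1–A4 and one of the following:*

*(a) $m\mu_n=o(n)$;*

*(b) $m=o(n)$, $\tau=1/2$, $\varepsilon$ is symmetric, and $\sup_{x>0}xP(|\varepsilon|>x)<\infty$.*

*Then (3) holds, and*

$$\sqrt n(\hat\theta-\theta)=\frac{\Sigma^{-1}}{f(0)\sqrt n}\sum_{i=1}^n\eta_i\psi(\varepsilon_i)+o_p(1).$$

We say that the error has *symmetric tails of index* $\alpha$ if its law is symmetric about some point and $cx^{-\alpha}\le P(|\varepsilon|>x)\le Cx^{-\alpha}$ for large $x$.

**Theorem 2** *Assume A1. Let $p=1$, let $Z$ be standard normal and independent of $X$, and let $\beta=g=0$.*

*(a) If $\limsup m/n>0$, then (3) fails for some fixed law of $X$ satisfying A2.*

*(b) Let the error have symmetric tails of index $\alpha$. Suppose either that $0<\alpha<1$ and $m_n^*=n^\alpha$, or that $\alpha=1$, $\tau\ne1/2$ and $m_n^*=n/\log n$. If $\limsup m/m_n^*>0$, then (3) fails for some sequence of laws with $EX=0$ and $\|X\|\le1$. If $m/m_n^*\to\infty$, these laws can be chosen so that $\sqrt n(\hat\theta-\theta)$ is not bounded in probability.*

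The models in Theorem 2 satisfy A2–A4. Since $\mu_n\asymp\log n$ for $\alpha=1$ and $\mu_n\asymp n^{1-\alpha}$ for $\alpha<1$, the two theorems match.

**Corollary 1** *Fix an error law satisfying A1 and belonging to one of the classes below. Then (3) holds for every sequence of models satisfying A2–A4 if and only if $m=o(m_n^*)$.*

| Error law | Level | $m_n^*$ |
|---|---|---|
| Finite mean | any $\tau$ | $n$ |
| Symmetric tails of index $1$ | $\tau=1/2$ | $n$ |
| Symmetric tails of index $1$ | $\tau\ne1/2$ | $n/\log n$ |
| Symmetric tails of index $\alpha<1$ | any $\tau$ | $n^\alpha$ |

**Remark 2** The proof of Theorem 1 uses the principal components only through the span of their score vectors. It applies unchanged to any $m$ regressors computed from $X_1,\dots,X_n$, such as splines or dummy variables, with $R$ and $S$ the corresponding approximation errors.

## 5 Examples

Lu et al. (2014) simulate normal, $t(3)$ and Cauchy errors, shifted to have $\tau$th quantile zero, at $\tau=0.25$, $0.5$ and $0.75$. All three laws satisfy A1. The worst-case threshold is $n$ in seven of these nine combinations. It is $n/\log n$ for Cauchy errors at the two quartiles.

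The curves that prove Theorem 2(b) rest on a simple observation. For $\tau<1/2$, the sample quantile of two Cauchy errors is their minimum, and only its left tail is nonintegrable. A sum of $N$ such minima has size $N\log N$, whereas a sum of $N$ Cauchy errors has size $N$. We arrange for this sum to determine the fitted value of a positive fraction of the sample. Random sampling leaves some coefficients undetermined, and these could cancel the sum. The group observations below prevent that.

By reflection it suffices to take $\tau\le1/2$. Fix $\gamma>0$ with $4\gamma<\tau$, and also $4\gamma<1-2\tau$ if $\tau<1/2$. Put $\gamma'=\gamma\tau/8$ and $r=C_1\log n$, where $C_1$ is a large constant depending on $\tau$.

Let $b\in(0,1)$. Divide $J=ND$ coordinates, called *cells*, into $N$ groups of $D\ge2$ cells. The values of $b$, $N$ and $D$ are chosen in the Appendix. Draw $x\in\mathbb R^J$ as follows.

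| Type of observation | Value of $x$ | Probability |
|---|---|---|
| Cell $j$ | $j$th unit vector | $(\log D)/n$ for each $j$ |
| Group $\Gamma$ | $(\gamma/r)\mathbf 1_\Gamma$ | $r/n$ for each $\Gamma$ |
| Common | $\{\gamma'/(bn)\}\mathbf 1$ | $b$ |
| Balancing | the value that makes $Ex=0$ | $n^{-2}$ |
| Null | $0$ | the remainder |

Take orthonormal functions $e_j$, and let $X$ be $\sum_jx_je_j$ times a constant that makes $\|X\|\le1$. If $m\ge J$, the nuisance fits available in (2) are exactly the vectors $(x_i^Tu)_{i\le n}$, $u\in\mathbb R^J$.

These curves have finite rank, depend on $n$, and contain high-leverage observations. The thresholds are worst-case statements, and a particular curve distribution may tolerate a larger $m$.

## Appendix

Condition A1 is assumed throughout. It gives $\int|f'|<\infty$, so $f$ is bounded and continuous and vanishes at infinity. Put $\tau_*=\min(\tau,1-\tau)$. Scalar functions act coordinatewise on vectors, and $\varepsilon$ also denotes the vector of errors.

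For a subspace $V\subset\mathbb R^n$ of dimension at most $m$, put $\mathcal A=V^\perp\cap[\tau-1,\tau]^n$. Linear programming duality gives

$$L_V(y):=\min_{v\in V}\sum_i\rho(y_i-v_i)=\max_{a\in\mathcal A}a^Ty. \tag{4}$$

A pair $(v,a)\in V\times\mathcal A$ is optimal if and only if $a_i=\psi(y_i-v_i)$ whenever $y_i\ne v_i$. Let $\hat v(y)$ be the minimizer of least norm. If $y$ has a density, then almost surely the maximizer $a(y)=\nabla L_V(y)$ is unique, and no $v\in V$ agrees with $y$ in more than $m$ coordinates.

We use two standard results. First, for independent pairs of real random variables $(w_i,z_i)$,

$$E\sup_{v\in V}\Big|\sum_i\big[w_iI(z_i<v_i)-E\{w_iI(z_i<v_i)\}\big]\Big|\le C\Big(m\sum_iEw_i^2\Big)^{1/2}. \tag{5}$$

The sets $\{i:z_i<v_i\}$ have VC dimension at most $m$, so this follows from symmetrization and the entropy bound for VC classes (van der Vaart and Wellner 1996, Sects. 2.2, 2.3 and 2.6).

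Second, let $s_i=-f'(\varepsilon_i)/f(\varepsilon_i)$, and suppose that $|h|=O(1)$ and $\max_i|h_i|\to0$. Then the law of $\varepsilon-h$ is contiguous to that of $\varepsilon$, with log likelihood ratio

$$-h^Ts-\tfrac12I_f|h|^2+o_p(1) \tag{6}$$

(Hájek and Šidák 1967, Sect. VI.2). By conditioning, this extends to the joint laws with the covariates when $h$ is a function of the covariates and the two conditions hold in probability.

In Lemmas 1–4, $V$ is deterministic and the constants depend only on $\tau$ and $F$.

**Lemma 1** *For each $i$ there is a closed interval $W_i$, possibly unbounded and depending only on $(y_j)_{j\ne i}$, such that $\hat v_i(y)$ is the point of $W_i$ nearest to $y_i$. If $y$ has a density, then $\sum_iP(y_i\in W_i)\le m$.*

*Proof* If $v_i=0$ on $V$, take $W_i=\{0\}$. Otherwise add $\delta|v|^2$ to the objective and minimize subject to $v_i=x$. The result is $\Psi(x)+\rho(y_i-x)$, where $\Psi$ is strongly convex and does not involve $y_i$. Its minimizer is the projection of $y_i$ onto the interval between the minimizers of $\Psi(x)+(1-\tau)x$ and $\Psi(x)-\tau x$.

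As $\delta\downarrow0$, the penalized solution tends to $\hat v(y)$. A pointwise limit of projections onto intervals is again such a projection. Finally, $y_i\in W_i$ means $\hat v_i=y_i$, which almost surely occurs for at most $m$ indices. □

Let $\bar\varepsilon_i=\chi(\varepsilon_i)$, where $\chi$ is odd, $\chi(x)=x$ on $[0,n]$, and $\chi(x)=n+1-e^{n-x}$ for $x>n$. Then $\bar\varepsilon_i$ has a density, $E|\bar\varepsilon_i|\le C\mu_n$, and $P(|\bar\varepsilon_i|\le x)\le Cx$ for all $x>0$. Define the reduction in loss

$$G_V(y)=\sum_i\rho(y_i)-L_V(y).$$

**Lemma 2** *For every $V$ of dimension at most $m$, $EG_V(\bar\varepsilon)\le Cm\mu_n$.*

*Proof* By (4),

$$G_V(y)=\min_{a\in\mathcal A}\sum_i|y_i|\,|\psi(y_i)-a_i|.$$

For given signs, $G_V$ is therefore concave, nondecreasing and positively homogeneous in the magnitudes $|y_i|$.

Choose $\delta\le1$ such that $f\ge f(0)/2$ on $[-2\delta,2\delta]$. Put

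$$\xi_i=-\log\frac{1-F(\varepsilon_i)}{1-\tau}\quad(\varepsilon_i>0),\qquad \xi_i=\log\frac{F(\varepsilon_i)}{\tau}\quad(\varepsilon_i<0).$$

Then $\xi_i$ has the sign of $\varepsilon_i$, and $|\xi_i|\ge c\min(|\varepsilon_i|,\delta)$. Its density is $(1-\tau)e^{-x}$ for $x>0$ and $\tau e^x$ for $x<0$.

Given all signs and all values $\min(|\varepsilon_i|,\delta)$, the conditional mean of $|\bar\varepsilon_i|$ is at most $C\mu_n\min(|\varepsilon_i|,\delta)$. Jensen's inequality, monotonicity and homogeneity now give

$$EG_V(\bar\varepsilon)\le C\mu_nEG_V(\xi).$$

By convexity of $\rho$, $G_V(\xi)\le\psi(\xi)^T\hat v(\xi)$. This is integrable because $|\hat v(\xi)|_1\le C|\xi|_1$. Let $E_i$ and $P_i$ integrate over the $i$th coordinate only. Since $E\psi(\xi_i)=0$, Lemma 1 gives

$$E_i\{\psi(\xi_i)\hat v_i(\xi)\}=\int_{W_i}E\{\psi(\xi_i)I(\xi_i>x)\}\,dx=\int_{W_i}\tau(1-\tau)e^{-|x|}dx\le P_i(\xi_i\in W_i).$$

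Summing over $i$ gives $EG_V(\xi)\le m$. □

**Lemma 3** *For deterministic $R,S\in\mathbb R^n$, put $a=a(\varepsilon+R)$ and $\Delta=m\mu_n+|R|^2$. Then*

$$E|a-\psi(\varepsilon)|_1\le C\sqrt{n\Delta},\qquad E|S^Ta|\le C\sqrt\Delta\,|S|.$$

*Proof* Write $\psi=\psi(\varepsilon)$, $\bar a=a(\bar\varepsilon+R)$, $d=\hat v(\bar\varepsilon+R)-R$ and $V'=V+\mathbb RR$. Let $\bar F$ be the distribution function of $\bar\varepsilon_i$.

*Step 1: the bounds for $\bar a$.* By Lemma 1, $d_i$ is the projection of $\bar\varepsilon_i$ onto an interval that is independent of $\bar\varepsilon_i$. Let $\pi_i$ be the $\bar F$-measure of this interval, let $c_i$ be its point nearest to zero, and put $q_i=|\bar F(c_i)-\tau|$. Then $\sum_iE\pi_i\le m$. When $\bar\varepsilon_i$ is outside the interval, $\bar a_i=\psi(\bar\varepsilon_i-c_i)$. Hence

$$E_i|\bar a_i-\psi_i|\le q_i+\pi_i,\qquad |\bar F(d_i)-\tau|\le q_i+\pi_i. \tag{7}$$

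Put $Q=E\sum_i(q_i+\pi_i)^2$. By (7), $|E\bar a|^2\le Q$.

With conditional probability $q_i$, the error $\bar\varepsilon_i$ lies strictly between $0$ and $c_i$, and then $|\bar a_i-\psi_i|=1$. Because $P(|\bar\varepsilon_i|\le x)\le Cx$, it follows that $E_i\{(\psi_i-\bar a_i)\bar\varepsilon_i\}\ge cq_i^2$.

On the other hand, $\bar a^T(\bar\varepsilon+R)=L_V(\bar\varepsilon+R)\ge L_{V'}(\bar\varepsilon)$, so

$$(\psi-\bar a)^T\bar\varepsilon\le G_{V'}(\bar\varepsilon)+\bar a^TR.$$

Lemma 2 gives $Q\le C(m\mu_n+\sqrt Q\,|R|)$, and so $Q\le C\Delta$. The first bound for $\bar a$ follows from (7).

Replacing each $\bar a_i$ by $\psi(\bar\varepsilon_i-d_i)$ changes $S^T\bar a$ by at most $\sqrt m|S|$. Thus (5) and (7) give $E|S^T\bar a|\le C(\sqrt m+\sqrt Q)|S|$, which is the second bound.

*Step 2: removing the truncation.* Put $\ell_i(x)=\rho(\bar\varepsilon_i-x)-\rho(\bar\varepsilon_i)$ and $B=\{\sum_i\ell_i(-R_i)\}_+$. Then

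$$B\le|\psi^TR|+\sum_i|R_i|I(|\bar\varepsilon_i|\le|R_i|),$$

so $EB\le C\Delta$. By optimality and convexity, $\sum_i\ell_i(td_i)\le B$ for $0\le t\le1$.

Take independent random signs $\zeta_i$. Let $V'_\zeta$ be obtained from $V'$ by setting to zero the coordinates with $\zeta_i=1$. Since $td\in V'$,

$$\sum_i\zeta_i\ell_i(td_i)=\sum_i\ell_i(td_i)-2\sum_{\zeta_i=-1}\ell_i(td_i)\le B+2G_{V'_\zeta}(\bar\varepsilon).$$

The positive part of the left side has $\zeta$-expectation at least $\frac12\max_i|\ell_i(td_i)|$. The function $t\mapsto\ell_i(td_i)$ has at most two linear pieces, each with absolute slope at least $\tau_*|d_i|$. Its largest absolute value on $[0,1]$ is therefore at least $\tau_*|d_i|/4$. Hence

$$\max_i|d_i|\le C\{B+E_\zeta G_{V'_\zeta}(\bar\varepsilon)\}.$$

By Lemma 2 and Markov's inequality, $P(\max_i|d_i|\ge n)\le C\Delta/n$.

Outside this event, $\varepsilon_i-d_i$ and $\bar\varepsilon_i-d_i$ have the same sign for every $i$, so $a=\bar a$. Thus $P(a\ne\bar a)\le\min(1,C\Delta/n)\le C\sqrt{\Delta/n}$. Since always $|a-\psi|_1\le n$ and $|S^Ta|\le\sqrt n|S|$, both bounds pass from $\bar a$ to $a$. □

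**Lemma 4** *Under condition (b) of Theorem 1, for any sequence of subspaces of dimension at most $m$ and any deterministic $R$ with $|R|^2=o(n)$,*

$$E|a(\varepsilon+R)-\psi(\varepsilon)|_1=o(n).$$

*Proof* Lemma 3 covers bounded errors, so suppose that the error is unbounded. For $\nu>0$ define

$$\rho_\nu(x)=\max_{|z|\le1/2}(zx-\nu z^2/2),\qquad \psi_\nu=\rho_\nu',$$

$$L^\nu(y)=\min_{v\in V}\sum_i\rho_\nu(y_i-v_i)=\max_{a\in\mathcal A}(a^Ty-\nu|a|^2/2).$$

The maximizer $a^\nu(y)$ is the Euclidean projection of $y/\nu$ onto $\mathcal A$. It is odd in $y$, and it equals $\psi_\nu(y-v)$ for every minimizer $v$.

Let $A^j(x)$ be $a^\nu(\varepsilon)$ with $\varepsilon_j$ replaced by $x$, and put $h_j=|dA^j/dx|$. Projections are firmly nonexpansive, so

$$\nu h_j^2\le \frac{dA^j_j}{dx}\quad\text{a.e.},\qquad\text{and hence}\qquad \nu\int h_j^2\le1. \tag{8}$$

Suppose that $P(|\varepsilon_j|>x)\le C_0/x$. If $H$ is continuous and nondecreasing with $H(0)=0$, then $EH(\varepsilon_j^+)\le C_0\int_0^\infty H(x)x^{-2}dx$. Hardy's inequality states that $\int_0^\infty x^{-2}(\int_0^xh)^2dx\le4\int_0^\infty h^2$. Applying both facts on each half-line gives, for deterministic $h\ge0$,

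$$E\Big(\int_0^{\varepsilon_j}h\Big)^2\le4C_0\int_{\mathbb R}h^2. \tag{9}$$

*Step 1: most fitted values are bounded.* By symmetry, $Ea^\nu(\varepsilon)=0$. The Efron–Stein inequality, (8) and (9) give, for every $\nu>0$,

$$E|a^\nu(\varepsilon)|^2\le\sum_jE|A^j(\varepsilon_j)-A^j(0)|^2\le4C_0n/\nu.$$

Since $\partial L^\nu/\partial\nu=-|a^\nu|^2/2$, we obtain $E\{L^\nu(\varepsilon)-L^\Lambda(\varepsilon)\}\le2C_0n\log(\Lambda/\nu)$ for $\Lambda>\nu$.

Now fix $\nu\in(0,1)$, and let $v$ be a minimizer for $L^\nu(\varepsilon)$. Using $v$ as a candidate in $L^\Lambda(\varepsilon)$ shows that

$$L^\nu(\varepsilon)-L^\Lambda(\varepsilon)\ge\frac{\Lambda-\nu}{8}\,\#\{i:|\varepsilon_i-v_i|\ge\Lambda\}.$$

Consequently $E\#\{i:|v_i|>M\}\le ne(M)$, where $e(M)\to0$ as $M\to\infty$, and $e$ does not depend on $n$ or $V$.

*Step 2: the signs of large errors have little effect.* Given $M$, choose $M_0$ with $\pi=P(M+1<\varepsilon_j\le M_0)>0$. When $\varepsilon_j$ lies in this interval,

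$$\nu\int_{M_0}^\infty h_j^2\le\tfrac12-A_j^j(M_0)\le\tfrac12-a_j^\nu(\varepsilon)\le I(v_j>M).$$

The left side is independent of $\varepsilon_j$. Multiply by $I(M+1<\varepsilon_j\le M_0)$, sum over $j$, and apply (5) to the right side. Together with the same argument on the negative half-line, this gives

$$\nu\sum_jE\int_{|x|>M_0}h_j^2\le2ne(M)+C\sqrt{mn}/\pi. \tag{10}$$

Call an error large if $|\varepsilon_j|>M_1$, where $M_1>M_0$. Let $\varepsilon^*$ be $\varepsilon$ with the signs of its large entries reversed. Condition on all magnitudes and on the signs of the other entries. Then $\varepsilon$ and $\varepsilon^*$ have the same law, and the remaining signs are independent. Efron–Stein gives

$$E|a^\nu(\varepsilon)-a^\nu(\varepsilon^*)|^2\le4\sum_jE\{I(|\varepsilon_j|>M_1)\,|A^j(\varepsilon_j)-A^j(0)|^2\}.$$

Split the path from $0$ to $\varepsilon_j$ at $\pm M_0$. Use Cauchy–Schwarz and (8) on the first part, and (9) and (10) on the second. We obtain

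$$E|a^\nu(\varepsilon)-a^\nu(\varepsilon^*)|^2\le\frac{Cn}{\nu}\Big\{\frac{M_0}{M_1}+e(M)\Big\}+o(n). \tag{11}$$

*Step 3: the signs of the other errors have little effect on the objective.* The vector $-\varepsilon^*$ differs from $\varepsilon$ only in the signs of the entries that are not large. Put

$$\Xi=\sup_{u\in V}\Big|\sum_i\{\rho_\nu(\varepsilon_i-u_i)-\rho_\nu(-\varepsilon_i^*-u_i)\}\Big|.$$

The $i$th summand equals

$$\int_{-M_1}^{M_1}\operatorname{sign}(\varepsilon_i)\,I(|x|<|\varepsilon_i|\le M_1)\,\psi_\nu(x-u_i)\,dx,$$

and $\psi_\nu(z)=\nu^{-1}\int_{-\nu/2}^{\nu/2}\psi(z+t)\,dt$. The factor multiplying $\psi_\nu$ has mean zero. Applying (5) for each $x$ and $t$ gives $E\Xi\le CM_1\sqrt{mn}=o(n)$.

Let $w$ be a minimizer for $L^\nu(\varepsilon^*)$. Then $-w$ is a minimizer for $L^\nu(-\varepsilon^*)$, so it is within $2\Xi$ of optimal for $L^\nu(\varepsilon)$. The function $\rho_\nu$ is convex with $1/\nu$-Lipschitz derivative, and $a^\nu(\varepsilon)\perp V$. Therefore

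$$\frac\nu2\,|\psi_\nu(\varepsilon+w)-a^\nu(\varepsilon)|^2\le2\Xi. \tag{12}$$

If $\varepsilon_i$ is not large, then $a_i^\nu(\varepsilon^*)=\psi_\nu(\varepsilon_i-w_i)$, and $\psi_\nu(\varepsilon_i)$ lies between this number and $\psi_\nu(\varepsilon_i+w_i)$. The expected fraction of large errors is at most $C_0/M_1$. Combine (11) and (12), and let $n$, $M_1$ and $M$ tend to infinity in that order. This gives

$$E|a^\nu(\varepsilon)-\psi_\nu(\varepsilon)|^2=o(n). \tag{13}$$

*Step 4: removing the smoothing.* Let $y=\varepsilon+R$ and $\hat v=\hat v(y)$. Then $|a^\nu(y)-a^\nu(\varepsilon)|\le|R|/\nu=o(\sqrt n)$. Moreover,

$$\sum_i|y_i-\hat v_i|\,|a_i(y)-a_i^\nu(y)|=L_V(y)-a^\nu(y)^Ty\le L_V(y)-L^\nu(y)\le\nu n/8.$$

By (5), the expected number of indices with $|y_i-\hat v_i|\le\sqrt\nu$ is at most $Cn\sqrt\nu+o(n)$. Hence $E|a(y)-a^\nu(y)|_1\le Cn\sqrt\nu+o(n)$. Finally, $E|\psi_\nu(\varepsilon_i)-\psi(\varepsilon_i)|\le C\nu$. Use (13) and let $\nu\downarrow0$. □

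**Proof of Theorem 1** Let $V$ be the span of the $m$ score vectors, and let $\eta$ denote the matrix with rows $\eta_i^T$. The objects $V$, $R$ and $S$ depend only on the curves. Profiling (2) shows that $\hat t=\sqrt n(\hat\theta-\theta)$ minimizes the convex function

$$H_n(t)=L_V(\varepsilon+R-h),\qquad h=(\eta+S)t/\sqrt n.$$

Put $a=a(\varepsilon+R)$, and apply Lemmas 3 and 4 conditionally on the curves. In either case (a) or (b), A4 gives

$$|a-\psi(\varepsilon)|_1=o_p(n),\qquad S^Ta=o_p(\sqrt n).$$

Given the curves and errors, the $\eta_i$ are independent with mean zero. The conditional second moment of $n^{-1/2}\eta^T\{a-\psi(\varepsilon)\}$ is therefore at most

$$\Big\{n^{-1}\sum_iE(|\eta_i|^4\mid X_i)\Big\}^{1/2}\big\{n^{-1}|a-\psi(\varepsilon)|_1\big\}^{1/2}=o_p(1).$$

Thus

$$(\eta+S)^Ta(\varepsilon+R)-\eta^T\psi(\varepsilon)=o_p(\sqrt n). \tag{14}$$

Fix $t$. By A3 and A4, $|S|^2=o_p(n)$, $|h|=O_p(1)$ and $\max_i|h_i|=o_p(1)$. By contiguity, (14) remains true with $\varepsilon-h$ in place of $\varepsilon$.

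Given the covariates, $n^{-1/2}\eta^T\{\psi(\varepsilon-h)-\psi(\varepsilon)\}$ has variance $o_p(1)$ and mean

$$-n^{-1/2}\sum_i\eta_i\{F(h_i)-\tau\}=-f(0)\Sigma t+o_p(1).$$

With $U_n=n^{-1/2}\eta^T\psi(\varepsilon)$, it follows that

$$\nabla H_n(t)=-U_n+f(0)\Sigma t+o_p(1)$$

for each fixed $t$.

By convexity, $H_n(t)-H_n(0)$ lies between the left and right Riemann sums of its derivative along the segment from $0$ to $t$. Refining a fixed partition gives

$$H_n(t)-H_n(0)=-U_n^Tt+\tfrac12f(0)t^T\Sigma t+o_p(1).$$

Lyapunov's theorem gives $U_n\xrightarrow{d}N(0,\tau(1-\tau)\Sigma)$. If convex random functions have such a pointwise expansion, with a tight linear term and a positive definite quadratic term, their minimizers are within $o_p(1)$ of the minimizer of the quadratic (Hjort and Pollard 1993, Basic Corollary). Hence $\hat t=\Sigma^{-1}U_n/f(0)+o_p(1)$. □

The next lemma expresses the law of the estimator through the fit to pure noise.

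**Lemma 5** *In the setting of Theorem 2, suppose that the span $V$ of the score vectors has dimension at most $J=o(n)$. Put $\hat v=\hat v(\varepsilon)$, $\omega(x)=E\psi^2(\varepsilon_1-x)$ and*

$$\varrho_n=\frac{n^{-1}\sum_if(\hat v_i)}{\{n^{-1}\sum_i\omega(\hat v_i)\}^{1/2}}.$$

*Then, for each $t$,*

$$P\{\sqrt n(\hat\theta-\theta)\le t\}=E\Phi(t\varrho_n)+o(1),$$

*where $\Phi$ is the standard normal distribution function. If (3) holds, then $\varrho_n\to\varrho_0:=\varpi^{-1/2}$ in probability.*

*Proof* Let $Z$ denote the vector of scalar covariates, and put $h=Zt/\sqrt n$. By convexity of $H_n$, almost surely,

$$\{Z^Ta(\varepsilon-h)<0\}\subset\{\hat t\le t\}\subset\{Z^Ta(\varepsilon-h)\le0\}.$$

Consider the laws of $(Z,\varepsilon-h)$ and $(Z-ts/\sqrt n,\varepsilon)$. Both are contiguous to the law of $(Z,\varepsilon)$. By (6) and the Gaussian shift formula, both have log likelihood ratio

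$$-tZ^Ts/\sqrt n-t^2I_f/2+o_p(1).$$

Their total variation distance therefore tends to zero. The curves are independent of all these variables. Under the second law, both bounding events have probability

$$E\Phi\Big(\frac{t\,a^Ts}{\sqrt n\,|a|}\Big),\qquad a=a(\varepsilon).$$

Now $a_i=\psi(\varepsilon_i-\hat v_i)$ for all but at most $J$ indices, and $E\{s_i\psi(\varepsilon_i-x)\}=f(x)$. By (5),

$$a^Ts=\sum_if(\hat v_i)+o_p(n),\qquad |a|^2=\sum_i\omega(\hat v_i)+o_p(n).$$

Since $\omega\ge\tau_*^2$, the first assertion follows.

The variables $\varrho_n$ are nonnegative and uniformly bounded. Under (3), any subsequential limit in law $\varrho$ satisfies $E\Phi(t\varrho)=\Phi(t\varrho_0)$ for all $t$. Hence $E\varrho^k=\varrho_0^k$ for $k=1,3,5$, and so $E\{\varrho(\varrho^2-\varrho_0^2)^2\}=0$. Together with $E\varrho=\varrho_0$, this forces $\varrho=\varrho_0$. □

**Lemma 6** *Under the conditions of Theorem 2(b), there is $p_0>0$ with the following property. For each $\delta\in(0,1)$ there is $C_\delta$ such that, for every fixed $b\in(0,1-\delta]$, the curves of Section 5 can be chosen so that:*

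*(i) $J\le C_\delta b^\alpha m_n^*$ for large $n$;*

*(ii) the fraction of observations that are neither common nor null is at most $\delta b/2+o_p(1)$;*

*(iii) if $m\ge J$, the value $\sigma$ of $\hat v(\varepsilon)$ on the common observations satisfies $P(|\sigma|\ge1/\delta)\ge p_0-o(1)$.*

*Proof* Below, $D$ is fixed, $N\to\infty$ and $Nr\le\delta bn/2$. These choices give (ii), and make the probabilities in Section 5 admissible for large $n$.

Choose $M$ with $P(|\varepsilon_1|>M)\le\tau/16$. If $C_1$ is large enough, Chernoff's inequality shows that the following hold with probability tending to one:

- there is no balancing observation;
- there are at most $2bn$ common observations;
- every group has between $r/2$ and $2r$ group observations, of which at most $r\tau/8$ have $|\varepsilon_i|>M$.

We work on this event. Write $\hat v_i=x_i^Tu$, $a=a(\varepsilon)$ and $T=\sum_ju_j$, so that $\sigma=\gamma'T/(bn)$. For a cell $j$ in group $\Gamma$, orthogonality of $a$ to $V$ gives

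$$\sum_{\text{cell }j}a_i+\frac\gamma r\sum_{\text{group }\Gamma}a_i+\frac{\gamma'}{bn}\sum_{\text{common}}a_i=0, \tag{15}$$

where each sum runs over the observations of the indicated type. Call a group *full* if each of its cells has a cell observation.

If $\Gamma$ is not full, (15) gives $|\sum_{\text{group }\Gamma}a_i|\le r\tau/4$. If the fitted value of its group observations exceeded $M$ in absolute value, this quantity would be at least $\tau(r/2-r\tau/8)-r\tau/8>r\tau/4$. Thus $|\sum_{j\in\Gamma}u_j|\le Mr/\gamma$. The groups that are not full therefore contribute at most $NMr/\gamma$ to $|T|$.

For a nonempty cell, (15) gives $|\sum_{\text{cell }j}a_i|\le4\gamma<\tau$. Hence $u_j$ lies between the smallest and largest errors in the cell, and it equals the error if there is only one. If $\tau<1/2$ and the cell has at least two observations, then $u_j$ is at most the second largest error. Otherwise the sum would be at most $2\tau-1<-4\gamma$.

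Let $N_k$ count the cells that have exactly $k$ observations and belong to full groups. The $D$ cell counts in a group converge in law to independent Poisson variables with mean $\log D$. Replacing one observation changes $N_k$ by at most $2D$, and only if the old or new observation is a cell observation. Efron–Stein gives $\operatorname{Var}N_k=O(N)$. Therefore

$$\frac{N_k}{N}\xrightarrow{p}\frac{(\log D)^k}{k!}\Big(1-\frac1D\Big)^{D-1}\ge\frac{(\log D)^k}{e\,k!},\qquad k=1,2. \tag{16}$$

*Case $\alpha=1$, $\tau<1/2$.* Take $N=\lfloor\delta bn/(2r)\rfloor$. We bound three sums over cells in full groups, using that the errors are independent of the design.

First, the errors in cells with one observation sum to $O_p(N)$. Indeed, after centring at the point of symmetry, truncation at $AN$ changes the sum with probability $O(1/A)$. The truncated sum has mean zero and variance $O(AN^2)$.

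Second, the second largest of $k$ errors exceeds $x$ with probability at most $k^2P(\varepsilon_1>x)^2$. Its positive part thus has mean at most $Ck^2$. These positive parts sum to $O_p(N)$.

Third, in a cell with two observations, the negative part of the minimum is at least $\min(\varepsilon_i^-,N)$, where $i$ is the first observation. This variable has mean at least $2c_1\log N$ and variance $O(N)$, with $c_1>0$ depending only on $F$. By Chebyshev's inequality, these negative parts sum to at least $2c_1N_2\log N-O_p(N)$.

Since $\log N\sim\log n$, (16) shows that, with probability tending to one,

$$T\le-N\log n\,\Big\{\frac{c_1(\log D)^2}{3}-\frac{MC_1}{\gamma}\Big\}.$$

Here $N\log n\sim\delta bn/(2C_1)$. A large enough $D$, depending on $\delta$ but not on $b$, gives $\sigma\le-1/\delta$. Moreover, $J=ND\le C_\delta bn/\log n$.

*Case $\alpha<1$.* Take $D=2$ and $N=\lceil\{2bn/(\gamma'\delta)\}^\alpha\rceil$, which gives (i). With probability tending to one, $N_1\ge cN$ and there are at most $2N$ cell observations. Condition on such a design.

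Fix one of the observations counted by $N_1$. With probability bounded away from zero, all other cell errors have magnitude at most $N^{1/\alpha}$. Given this, their magnitudes have expected sum at most $CN^{1/\alpha}$. For a suitable constant $C_2$, the sum is then at most $C_2N^{1/\alpha}$ with conditional probability at least $1/2$. Independently, the chosen error exceeds $(C_2+1)N^{1/\alpha}$ in magnitude with probability at least $c/N$.

The resulting events are disjoint for different choices of the observation. Their union has probability at least some $p_0>0$ that does not depend on $\delta$ or $b$. On this union, for large $n$,

$$|T|\ge N^{1/\alpha}-NMr/\gamma\ge N^{1/\alpha}/2,$$

and hence $|\sigma|\ge1/\delta$. □

**Proof of Theorem 2** (a) Choose $0<\kappa<\limsup m/n$. Let $X$ be a Brownian motion with probability $\kappa$, and zero otherwise. The nonzero sample curves are almost surely linearly independent. Along a subsequence, their number is at most $m$ with probability tending to one. Then (2) interpolates all of those observations, and $\hat\theta$ is the ordinary regression quantile of the others. Its limit variance is $\varpi/(1-\kappa)$, so (3) fails.

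(b) Use the curves of Lemma 6, whose rank is $o(n)$. Put

$$k_\delta=\sup_{|x|\ge1/\delta}f(x)+\delta\sup_xf(x),$$

which tends to zero with $\delta$. Null observations have fitted value zero. If $m\ge J$, then with probability at least $p_0-o(1)$,

$$\varrho_n\le\frac{(1-b)f(0)+bk_\delta}{\max\{\tau_*,\ \sqrt{(1-b-\delta b)\tau(1-\tau)}\}}+o(1). \tag{17}$$

Suppose that $\limsup m/m_n^*>0$. Choose $\delta\le1/8$ with $k_\delta\le f(0)/4$. Then choose $b\le1/2$ so small that $J\le m$ along a subsequence. By (17), with probability bounded away from zero along this subsequence,

$$\frac{\varrho_n}{\varrho_0}\le\frac{1-3b/4}{\sqrt{1-9b/8}}+o(1).$$

The fraction on the right is less than one, so Lemma 5 shows that (3) fails.

Finally, suppose that $m/m_n^*\to\infty$, and take $b=1-\delta$. For each fixed $\delta$, we have $J\le m$ eventually. Lemma 5 and (17) give, for every $t>0$,

$$\liminf_nP\{\sqrt n(\hat\theta-\theta)>t\}\ge p_0\,\Phi\big(-t\{\delta f(0)+k_\delta\}/\tau_*\big).$$

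For each $t$, the right side exceeds $p_0/3$ when $\delta$ is small. A diagonal choice yields a sequence of curve laws and numbers $t_n\to\infty$ with $P\{\sqrt n(\hat\theta-\theta)>t_n\}\ge p_0/3$ for all large $n$. □
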